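# Sharp Retain–Forget Limits in Machine Unlearning with Adaptive Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning k samples from a ReLU neuron is known to incur Ω(k) retain and forget risk when only the original model, the forget set and the local curvature are available. We determine the optimal constants and, up to logarithms, how much further information is needed to do better. Our unlearner also sees all $N$ retained inputs and makes $m$ adaptive, randomized linear queries to the retained labels. This covers subsamples, sketches and gradient trajectories. In every fixed dimension $d\ge2$, for $m=O(N/\log N)$, the minimax retain risk is $\min\{k,\,Nm^{-(d+2)/(2d-2)}\}$ up to logarithmic factors in $m$. Below the resulting query threshold, returning the original model is optimal up to a factor arbitrarily close to one. As the permitted retain risk grows, the best forget risk on our hard request passes through three levels: $k$, $k/2$ and $k/4$. In particular, with a bounded number of queries, any constant-factor improvement in forgetting over the original model costs Ω(N) retain risk, even for one deleted sample.

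## 1 Introduction

Machine unlearning aims to reproduce the model that would have been trained without a given forget set. Retraining does this exactly, but it needs the retained data. Approximate methods use a summary of those data instead, such as a Hessian (Guo et al., 2020) or a subsample (Xie et al., 2026).

Anonymous (2027) measures the cost of such partial information by two worst-case quantities. The *retain risk* $\mathsf R_{\rm r}$ is the excess loss on the retained data. The *forget risk* $\mathsf R_{\rm f}$ is the squared discrepancy from the retrained predictions on the $k$ forget inputs. Their main theorem gives a two-dimensional ReLU regression problem with $\mathsf R_{\rm r}\ge\frac{23}8k$ and $\mathsf R_{\rm f}\ge25k$. They also show that the unchanged original model has retain risk at most $C_\star k$, where $C_\star$ is the largest loss of a retrained model on a forget sample. Their example has $C_\star=100$, so in scale-free form the lower bounds are

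$$\mathsf R_{\rm r}\ge0.02875\,C_\star k,\qquad \mathsf R_{\rm f}\ge C_\star k/4 .$$

This leaves a gap of about 35 in the retain risk. Moreover, one retained label resolves all the ambiguity in that example, and the tradeoff derived from it concerns fitting losses of size $O(k)$ under a fixed prior. That paper asks which side information lowers the floors, and whether an algorithm can provably reach the Pareto front. We answer both questions for the ReLU neuron, up to logarithmic factors. Related work is discussed in Appendix A.

### 1.1 Our Contributions

Let $N$ be the number of retained samples and $d$ the dimension, and put

$$\alpha=\frac{d+2}{2(d-1)}.$$

**A sharp lower bound under adaptive queries (Sections 3 and 4).** Theorem 1 raises $0.02875\,C_\star k$ to $(1-\delta)C_\star k$ for any $\delta>0$. The bound survives about $\min\{N,(N/k)^{1/\alpha}\}$ adaptive queries. The main tool is a lemma that hides an arbitrarily thin level set of a convex function from linear queries.

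**A tradeoff between the worst-case risks (Section 5).** Forgetting better than the original model by a constant factor costs retain risk about $Nm^{-\alpha}$, however small $k$ is. Going below forget risk $k/2$ by a constant factor costs Ω(N).

**A matching algorithm (Section 6).** Gradients at $O(m)$ anchor points and a random subsample give retain risk $O(Nm^{-\alpha}\log m)$ together with forget risk $(\frac12+m^{-2})k$. Hence the exponent $\alpha$ and the level $k/2$ are optimal.

## 2 Preliminaries

Fix $d\ge2$ and let $p=d-1$. The model is $\phi_w(x)=\sigma(w^\top x)$, where $\sigma(s)=\max\{s,0\}$ and $w\in\mathcal W=[-1,1]^d$. Samples satisfy $\|x\|_1\le1$ and $|y|\le1$, so predictions lie in $[0,1]$. Samples may repeat. The loss is $L(w;D)=\sum_{(x,y)\in D}(\phi_w(x)-y)^2$.

A dataset $D$ consists of $N$ retained samples $D_r$ and $k\ge1$ forget samples $D_f$. The retrained model $w_r$ minimizes $L(\cdot;D_r)$ over $\mathcal W$. Our results hold for every tie-breaking rule. A *request* is a pair $(w^\star,D_f)$. Its feasible set $S$ contains all datasets with forget set $D_f$ whose full loss is minimized at $w^\star$.

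An *$m$-query unlearner* $\mathcal U$ is a measurable randomized procedure that is given:

- the request and all retained inputs;
- the function $L(\cdot;D)-L(w^\star;D)$ on $\{w\in\mathcal W:\|w-w^\star\|_\infty\le\frac12\}$;
- the exact answers to $m$ queries $a^\top y$, where $y\in\mathbb R^N$ is the retained label vector and each $a\in\mathbb R^N$ may depend on everything seen so far.

It outputs $w_u\in\mathcal W$. Reading a label or a loss difference costs one query. A full or mini-batch gradient at any point costs $d$ queries. Hessians do not depend on the labels and are free. Already for $m=0$, the unlearner has all the information allowed in the main theorem of Anonymous (2027).

The risks of $\mathcal U$ on a request are

$$\mathsf R_{\rm r}(\mathcal U)=\sup_{D\in S}\mathbb E\big[L(w_u;D_r)-L(w_r;D_r)\big],\qquad
\mathsf R_{\rm f}(\mathcal U)=\sup_{D\in S}\mathbb E\sum_{(x,y)\in D_f}\big(\phi_{w_u}(x)-\phi_{w_r}(x)\big)^2 .$$

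We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. Unless stated otherwise, positive constants $c,C$ and constants in $O(\cdot)$ depend only on $d$.

## 3 Reduction to Indistinguishable Loss Landscapes

We design loss functions first and turn them into datasets afterwards. A *ReLU sum* is a function $\sum_jc_j\sigma(w^\top\xi_j)$ with $\|\xi_j\|_1=1$, and its *mass* is $\sum_j|c_j|$. Linear functions are ReLU sums, because $s=\sigma(s)-\sigma(-s)$. Let

$$q(w)=16\sum_{j\le p}w_j^2+p\,w_d^2 .$$

**Lemma 1 (Realization).** *Let $H_z(w)=\sum_{j=1}^{j_0}c_j(z)\sigma(w^\top\xi_j)$, for $z\in Z$, be ReLU sums with coefficients affine in $z$. Suppose $\sum_j\sup_Z|c_j|\le V$, where $V\ge1$, and put $A=N/(6V^2+34d^3)$. If $A\ge j_0\ge1$, there are retained sets $D_r^z$ of size $N$, with inputs independent of $z$ and labels $y(z)$ affine in $z$, such that*

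$$L(w;D_r^z)=A\big(q(w)-2H_z(w)\big)+\|y(z)\|^2 .$$

We will hide a well in the retained loss, far from $w^\star$. Its bottom must lie almost $k$ below the retained loss at $w^\star$, so that missing it is costly. It cannot lie more than $k$ below, since the original model would then change. The random fluctuations that hide the well may be much larger than $k$, so its depth has to be tuned to those fluctuations. The next lemma shows that the tuning cannot be detected.

**Lemma 2 (Hiding a thin level set).** *Let $0<\eta<\frac14$ and $\lambda,\Lambda\ge1$. Let $F:\mathbb R^M\to\mathbb R$ be convex and 1-Lipschitz, let $K$ be compact with $\gamma(K)\ge1-\eta$, and let $v$ be a random unit vector with $\mathbb Evv^\top\preceq\beta I$. Suppose that*

$$F(z)\le-\lambda\quad\text{and}\quad F(z+\Lambda\lambda v)\ge2\lambda\qquad\text{for all }z\in K\text{ and all values of }v,$$

*and that*

$$32\,m\beta\,(\eta^{-1/2}+\Lambda\lambda)^2\le\eta^3. \tag{1}$$

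*Then, for every closed interval $J\subset[0,\lambda]$ of positive length, there is a distribution $Q$ on*

$$E=\{z:\ F(z)\in J,\ \operatorname{dist}(z,K)\le\Lambda\lambda\}$$

*with the following property. For every randomized algorithm that makes $m$ adaptive linear queries to $z$, the output laws under $z\sim\gamma$ and $z\sim Q$ are within total variation distance $4\eta$.*

Condition (1) does not involve the length of $J$. Both lemmas are proved in Appendix B.

## 4 Lower Bounds on the Retain and Forget Risks

Write a weight vector as $w=(r/4,t)$, with $r\in[-4,4]^p$ and $t\in[-1,1]$. Let $\mathcal W_-=[-1,0]^d$.

**Example 1 (The hard request).** *Let $w^\star=(-\frac12,\dots,-\frac12)$, and let $D_f$ consist of $k$ copies of $(e_d,0)$.*

Here the forget loss is $k\sigma(t)^2$, so $C_\star\le1$. The neighborhood revealed to the unlearner is exactly $\mathcal W_-$. As in Anonymous (2027), we put the unknown part of the data on units that are inactive near $w^\star$.

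To withstand queries, we need many possible locations for the retrained model. For an integer $T\ge1$, define

$$g(s,t)=2\sigma\big(s+\tfrac{21}8t\big)+\frac2T\sum_{i=1}^T\sigma\big(s+\tfrac{2i-1}{2T}t\big),\qquad
\Phi(w)=q(w-w^\star)-\sum_{j=1}^pg(r_j,t).$$

The function $\Phi$ has a quadratic bowl at $w^\star$, a nearly flat plateau at $t=1$, and a barrier between them.

**Lemma 3 (Base landscape).**

1. *On $\mathcal W_-$, $\Phi(w)=q(w-w^\star)$.*
2. *On $\mathcal W\setminus\mathcal W_-$, $\Phi(w)\ge(1-\sigma(t))/4$.*
3. *$\Phi(e_d)=0$, and $\Phi(w)\le p/(4T^2)$ whenever $t=1$ and $r\in[-1,0]^p$.*

Without queries, it suffices to raise or lower the whole plateau.

**Proposition 1 (Local information only).** *If $N\ge Ck$, every 0-query unlearner on the hard request satisfies*

$$\mathsf R_{\rm r}\ge\Big(1-\frac{Ck}N\Big)k,\qquad \mathsf R_{\rm f}\ge\max\Big\{\frac14,\ 1-\frac{C\,\mathsf R_{\rm r}}N\Big\}k .$$

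One query would reveal the height of the plateau. For the general case we cover the plateau with random ridges, which are then biased to form a well at a random location.

**Lemma 4 (Ridge features).** *Let $\ell\ge2(d+1)$ be an integer and $\epsilon=\ell^{-(d+2)/2}$. There is a map $\kappa:\mathcal W\to\mathbb R^M$, with $M=O(\ell^p)$, such that:*

1. *Each coordinate of $\kappa$ is a ReLU sum with $d+2$ terms, and the masses of the coordinates add up to $O(1/\epsilon)$.*
2. *$\kappa=0$ on $\mathcal W_-$, and $\|\kappa\|\le1$ on $\mathcal W$.*
3. *There is a random point $w_0$, with $t=1$ and $r\in[-1,0]^p$, such that always $\|\kappa(w_0)\|\ge c_0=c_0(d)>0$. The vector $v=\kappa(w_0)/\|\kappa(w_0)\|$ satisfies $\mathbb Evv^\top\preceq C\ell^{-p}I$.*

Together, the four lemmas give our main result. The proofs for this section are in Appendix C.

**Theorem 1 (Lower bounds under adaptive queries).** *Fix $d\ge2$ and $0<\delta<\frac14$. There are $c,C>0$, depending only on $d$ and $\delta$, with the following property. Let $k\ge1$, $m\ge2$ and $N\ge Cm\log m$, and put*

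$$\Delta^-=cN(m\log m)^{-\alpha}.$$

*Every $m$-query unlearner on the hard request satisfies:*

1. ***Retain floor:*** *$\mathsf R_{\rm r}\ge\min\{(1-\delta)k,\ \Delta^-\}$.*
2. ***First tradeoff:*** *if $\mathsf R_{\rm r}\le\Delta^-$, then $\mathsf R_{\rm f}\ge(1-\delta)k$.*
3. ***Second tradeoff:*** *if $\mathsf R_{\rm r}\le cN$, then $\mathsf R_{\rm f}\ge(\frac12-\delta)k$.*
4. ***Forget floor:*** *$\mathsf R_{\rm f}\ge(\frac14-\delta)k$.*

For every dataset used in the proof, $w^\star$ is the unique minimizer of the full loss. That loss is exactly quadratic on $\mathcal W_-$, with all Hessian eigenvalues of order $N$. The hardness therefore does not come from degenerate local curvature.

## 5 Pareto Tradeoff between the Worst-Case Risks

On the hard request, let $\mathsf F_m(\rho)$ be the infimum of $\mathsf R_{\rm f}(\mathcal U)$ over $m$-query unlearners with $\mathsf R_{\rm r}(\mathcal U)\le\rho$. Let $\Delta^+=O(Nm^{-\alpha}\log m)$ be the bound in Theorem 2 below.

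**Corollary 1 (Three levels of the Pareto front).** *Under the assumptions of Theorem 1, the following bounds hold.*

| Retain budget $\rho$ | Range of $\mathsf F_m(\rho)/k$ | Unlearner giving the upper end |
|---|---|---|
| $k\le\rho\le\Delta^-$ | $[1-\delta,\ 1]$ | return $w^\star$ |
| $\Delta^+\le\rho\le cN$ | $[\frac12-\delta,\ \frac12+m^{-2}]$ | Theorem 2 |
| $\rho\ge4N$ | $[\frac14-\delta,\ \frac14]$ | return $e_d/2$ |

*Moreover,*

$$\min\{(1-\delta)k,\Delta^-\}\ \le\ \inf_{\mathcal U}\mathsf R_{\rm r}(\mathcal U)\ \le\ \min\{k,\Delta^+\}.$$

The proof is in Appendix D. Since $N$ queries allow exact retraining, the number of queries needed to beat the original model's retain risk by a constant factor is, for large $N/k$ and up to logarithms,

$$\min\Big\{N,\ (N/k)^{\frac{2d-2}{d+2}}\Big\}.$$

This equals $\sqrt{N/k}$ for $d=2$ and $N/k$ for $d=4$. For $d\ge5$ and $k\le N^{(d-4)/(2d-2)}$ it equals $N$. In that regime, improving on the original model takes nearly as many queries as reading every label.

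## 6 Upper Bounds: Anchored Estimation and Randomized Output

The matching unlearner has three steps.

1. It queries gradients at anchor points chosen from the retained inputs, and reads a uniform subsample of the labels.
2. It estimates the retained loss on a grid, using the quadratic model at a nearby anchor and correcting it with the subsample.
3. Among the nearly optimal grid points, it samples from the distribution that minimizes the largest expected forget discrepancy.

**Theorem 2 (Upper bound).** *For every request with a nonempty feasible set and every $m\ge2$, there is an unlearner with $m$ nonadaptive queries such that*

$$\mathsf R_{\rm r}\le\Delta^+:=CNm^{-\alpha}\log m,\qquad \mathsf R_{\rm f}\le\big(\tfrac12+m^{-2}\big)k .$$

The proof is in Appendix D. By Theorem 1, adaptivity and general linear sketches improve the worst-case retain rate by at most logarithmic factors in its range of $m$.

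## 7 Discussion and Conclusion

For a ReLU neuron, the bound $C_\star k$ obtained by leaving the model unchanged is asymptotically exact. It stays so until the number of queries reaches an explicit power of $N/k$, or nearly $N$ if that is smaller. Well below this threshold, better forgetting costs far more retain risk than the separate Ω(k) floors suggest.

These are worst-case results, with constants that depend on $d$. The construction uses the boundedness of $\mathcal W$, because the plateau lies on its boundary. Queries are linear in the labels, so they reveal loss differences but not the additive constant $\|y\|^2$. Some restriction on queries is necessary, since $d$ arbitrary statistics could simply report $w_r$.

**Future directions.** (i) Can the logarithmic gap between $\Delta^-$ and $\Delta^+$ be closed? (ii) What is the shape of the front between its three levels? (iii) How does the threshold change for classification losses, or when $d$ grows with $N$?

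## AI Use Statement

The results and text of this paper were produced by an AI model. The proofs have not been machine-checked.

## A Related Works

**Unlearning with restricted information.** The closest work is Anonymous (2027). We take from it the two risks, the masking by inactive units, and the upper bound for the original model. Radić et al. (2026) also use datasets that share a trained model and a forget set. They bound Rényi unlearning parameters and memorization when no retained data are available. Xie et al. (2026) prove minimax estimation rates given a pretrained estimator, the forget set and a retained subsample. Regehr et al. (2026) study the utility of certified unlearning for smooth strongly convex losses. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study storage. Our subject is the joint behavior of the two empirical risks under adaptive queries.

**Approximating and sketching ReLU sums.** The exponent $\alpha$ is known from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023) and from bit bounds for $\ell_1$ subspace sketches (Li et al., 2022). The anchors in Theorem 2 come from Matoušek's covering lemma, and we follow Siegel's proof of it. Treating the locally linear part exactly and sampling the remainder also comes from this literature. Its lower bounds concern the representation of a whole function. They do not directly apply to an unlearner, which receives real-valued answers, knows the exact original minimizer, and outputs only one weight vector. Nearly orthogonal ridge functions with vanishing moments, as in Lemma 4, were used for entropy lower bounds by Siegel and Xu (2021).

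**Adaptive linear measurements.** Gaussian priors and planted spikes are standard tools against adaptive measurements (Heinrich, 1992; Price and Woodruff, 2012; Arias-Castro et al., 2013). Lemma 2 adds the requirement that the planted distribution lie in a prescribed thin level set. This is what keeps the original model fixed.

## B Reduction to Indistinguishable Loss Landscapes

### B.1 Proof of Lemma 1

Discard the terms whose coefficient vanishes on $Z$. Put $\mu=1/(2V)$ and $n_j=\lceil A\sup_Z|c_j|/\mu\rceil$. Then $\sum_jn_j\le2AV^2+j_0\le3AV^2$. Take $n_j$ copies of each of the samples

$$\big(\mu\xi_j,\ Ac_j(z)/(\mu n_j)\big)\qquad\text{and}\qquad(-\mu\xi_j,\ 0).$$

These obey the bounds on inputs and labels. Since $\sigma(s)^2+\sigma(-s)^2=s^2$, their total loss is

$$w^\top\Sigma w-2AH_z(w)+\|y(z)\|^2,\qquad\Sigma=\mu^2\sum_jn_j\xi_j\xi_j^\top .$$

We have $\operatorname{tr}\Sigma\le A$, and the eigenvalues of $q$ lie in $[1,16d]$. Hence

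$$Aq(w)-w^\top\Sigma w=\sum_{i=1}^d\theta_i(w^\top u_i)^2$$

with orthonormal $u_i$ and $0\le\theta_i\le16dA$.

Let $n'=\lceil16d^2A\rceil$. For each $i$, add $n'$ copies of each of the two samples $(\pm\sqrt{\theta_i/n'}\,u_i,0)$. These inputs have Euclidean norm at most $d^{-1/2}$, hence $\ell_1$ norm at most 1. They supply the missing quadratic form. We have used at most $(6V^2+34d^3)A=N$ samples. Fill the remaining places with $(0,0)$. ∎

### B.2 Proof of Lemma 2

**The distribution.** Let $\varphi$ be the standard normal density, and let $\partial_vF$ denote the one-sided directional derivative. Define

$$h_v(z)=\frac{\mathbf 1_E(z)\,\max\{\partial_vF(z),0\}}{|J|\,\varphi(v^\top z)} .$$

On a line parallel to $v$, the increasing part of the convex function $F$ passes through $J$ at most once. Integrating along such lines gives $\int h_v\,d\gamma\le1$. So $dQ'=(\mathbb E_vh_v)\,d\gamma$ has total mass at most 1.

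Let $\tau$ be the transcript of an algorithm, including its random seed. We will show that every event $\mathcal B$ determined by $\tau$ satisfies

$$Q'(\mathcal B)\ge\gamma(\mathcal B)-4\eta, \tag{2}$$

where both sides also average over the seed. Then $Q'\ne0$, and its normalization $Q\ge Q'$ also satisfies (2). This proves the lemma.

**The queries nearly miss $v$.** Draw $z\sim\gamma$ independently of $v$. Since $\beta\ge1/M$, condition (1) gives $m<M$. By Gram–Schmidt, we may assume that the queries $a_1,\dots,a_m$ are orthonormal. Let $\Pi$ be the projection onto their span.

By induction on the queries, each answer $a_i^\top z$ is standard normal given $v$ and the past. Given $(v,\tau)$, the vector $z-\Pi z$ is standard Gaussian on $\ker\Pi$. The terms of $v^\top\Pi z=\sum_i(a_i^\top v)(a_i^\top z)$ are martingale differences, and $\Pi$ is independent of $v$. Therefore

$$\mathbb E(v^\top\Pi z)^2=\mathbb E\|\Pi v\|^2\le m\beta .$$

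Put $s_1=\eta^{-1/2}+\Lambda\lambda$ and $\zeta=\eta/(4s_1)$. By Markov's inequality and (1), with probability at least $1-\eta$,

$$\|\Pi v\|\le\zeta\quad\text{and}\quad|v^\top\Pi z|\le\zeta. \tag{3}$$

This event is determined by $(v,\tau)$. On it, let $u=(v-\Pi v)/\|v-\Pi v\|$. Then $1-\zeta^2\le u^\top v\le1$ and $\|u-v\|\le2\zeta$. Write $z=z_0+su$ with $z_0\perp u$. Given $(v,\tau,z_0)$, the scalar $s$ is standard normal.

Call $(v,\tau,z_0)$ *good* if (3) holds and $z_0+s_0u\in K$ for some $|s_0|\le\eta^{-1/2}$. This happens whenever (3) holds, $z\in K$ and $|s|\le\eta^{-1/2}$. So the triple is good with probability at least $1-3\eta$.

**Integration along a good line.** Fix a good triple and let $f(s)=F(z_0+su)$. Then

$$f(s_0)\le-\lambda,\qquad f(s_0+\Lambda\lambda)\ge2\lambda-2\zeta\Lambda\lambda\ge\lambda .$$

By convexity, $I=\{s\in[s_0,s_0+\Lambda\lambda]:f(s)\in J\}$ is an interval that $f$ maps increasingly onto $J$. Thus $\int_If'=|J|$, where $f'$ is the right derivative. For $s\in I$, we have $z_0+su\in E$, $|s|\le s_1$, and

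$$f'(s)\ge\frac{f(s)-f(s_0)}{s-s_0}\ge\frac1\Lambda .$$

Since $F$ is 1-Lipschitz,

$$\partial_vF(z_0+su)\ge f'(s)-2\zeta\ge(1-2\zeta\Lambda)f'(s).$$

Next, $s':=v^\top(z_0+su)=v^\top\Pi z+(u^\top v)s$ satisfies $|s'-s|\le\zeta+\zeta^2s_1\le2\zeta$. Hence

$$\varphi(s)/\varphi(s')\ge e^{-|s||s'-s|}\ge1-2\zeta s_1 .$$

Combining these estimates with $\Lambda\le s_1$ gives

$$\mathbb E[h_v(z)\mid v,\tau,z_0]\ge\frac{(1-2\zeta s_1)^2}{|J|}\int_If'(s)\,ds\ge1-\eta .$$

It follows that

$$Q'(\mathcal B)=\mathbb E[\mathbf 1_{\mathcal B}h_v(z)]\ge(1-\eta)\Pr(\mathcal B\cap\text{good})\ge\gamma(\mathcal B)-4\eta,$$

which is (2). ∎

## C Lower Bounds

### C.1 Proof of Lemma 3

We have $\Phi(w)=\sum_j\omega(r_j,t)$, where $\omega(s,t)=(s+2)^2+(t+\frac12)^2-g(s,t)$.

**Case $t\le0$.** Here $0\le g(s,t)\le4\sigma(s)$. If $s\le0$, then $g=0$ and $\omega\ge0$. If $s>0$, then $\omega\ge s^2+4$. This proves part 1, and part 2 for $t\le0$.

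**Case $t>0$.** If no unit of $g$ is active, then $\omega\ge\frac14$. Otherwise the active units are the first one and those with $i>bT$, for some $b\in\{0,\frac1T,\dots,1\}$. Their weighted arguments add up to $(4-2b)s+(\frac{25}4-b^2)t$. Therefore $\omega(s,t)$ equals

$$\omega_b(s,t):=(s+b)^2+(1-t)\big(\tfrac{17}4-b^2-t\big)\ \ge\ \tfrac94(1-t).$$

This completes part 2.

The function $g$ is at least every partial sum of its weighted arguments, so $\omega\le\omega_b$ for every such $b$. In particular $0\le\omega(s,1)\le\min_b(s+b)^2$, which gives part 3. ∎

### C.2 Proof of Proposition 1

Take $T=1$ and apply Lemma 1 to the landscapes $\Phi(w)+z\sigma(t)$ with $|z|\le\frac14$. We obtain datasets with

$$L(w;D_r^z)-L(w^\star;D_r^z)=A\big(\Phi(w)+z\sigma(t)\big),\qquad A=cN\ge4k .$$

They all give a 0-query unlearner the same information. Let $t_u$ be the last coordinate of its output, and let $\pi=\Pr(t_u>0)$.

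For $z=\frac14$, the landscape is at least $\frac14$ outside $\mathcal W_-$. So $w^\star$ uniquely minimizes both the full and the retained loss, and $\mathsf R_{\rm r}\ge\pi A/4$.

Now take $z=-k'/A$ with $0<k'<k$. For $t>0$, the full loss exceeds its value at $w^\star$ by at least

$$\tfrac A4(1-t)-k't+kt^2>(1-t)\big(\tfrac A4-kt\big)\ge0 .$$

So $w^\star$ is again the unique minimizer of the full loss. The retained minimum lies exactly $k'$ below the value at $w^\star$ and is attained only at points with $t=1$. Hence $\mathsf R_{\rm r}\ge(1-\pi)k'$ and $\mathsf R_{\rm f}\ge(1-\pi)k$.

Substituting $\pi\le4\mathsf R_{\rm r}/A$ and letting $k'\to k$ gives $\mathsf R_{\rm r}\ge k/(1+4k/A)$ and $\mathsf R_{\rm f}\ge(1-4\mathsf R_{\rm r}/A)k$. Finally, the two retrained predictions on $e_d$ are 0 and 1. Since $s^2+(1-s)^2\ge\frac12$, we get $\mathsf R_{\rm f}\ge k/4$. ∎

### C.3 Proof of Lemma 4

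Let $\nu_i=(-1)^i\binom{d+1}i$ for $0\le i\le d+1$, and set

$$\psi(s)=\sum_i\nu_i\sigma(s+i),\qquad B(s)=\frac1{d!}\sum_i\nu_i\sigma(s+i)^d .$$

A difference of order $d+1$ annihilates polynomials of degree at most $d$. So both functions vanish outside $(-d-1,0)$. Also $B\in C^p$ and $B^{(p)}=\psi$. On $(-d-1,-d]$ we have $\psi(s)=\pm(s+d+1)\neq0$. The continuous periodic function $\sum_{b\in\mathbb Z}\psi(s+b)^2$ is therefore bounded below by a positive constant.

Write $r=(r_1,r')$. For $a\in\{1,\dots,\ell\}^{p-1}$ and $b\in\{0,\dots,p\ell\}$, define

$$\tilde\kappa_{a,b}(w)=\sum_i\nu_i\,\sigma\big(\ell r_1+a^\top r'+(b+i)t\big).$$

When $p=1$, there is a single, empty, index $a$. There are $M=O(\ell^p)$ of these functions, each of mass $O(\ell)$. All of them vanish on $\mathcal W_-$.

**Norm bounds.** For $t>0$,

$$\tilde\kappa_{a,b}(w)=t\,\psi\big((\ell r_1+a^\top r')/t+b\big).$$

For each $a$, at most $d+1$ of these values are nonzero, and each is $O(1)$. For $t=0$ they all vanish. Moreover $\tilde\kappa(-w)=\tilde\kappa(w)$, because the linear parts cancel. Thus $\|\tilde\kappa\|\le C_0\ell^{(p-1)/2}$ on $\mathcal W$, for some $C_0=C_0(d)$.

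Set $\kappa=\tilde\kappa/(C_0\ell^{(p-1)/2})$. Its total mass is $O(\ell^{p+1-(p-1)/2})=O(1/\epsilon)$. This proves parts 1 and 2.

Fix a smooth probability density $\pi$ supported in $[-1,-\frac12]$. Let $w_0$ have $t=1$ and independent coordinates $r_j\sim\pi$. For each $a$, the variable $\theta=\ell r_1+a^\top r'$ lies in $[-p\ell,-d-1]$. So every integer $b$ with $\psi(\theta+b)\ne0$ belongs to $\{0,\dots,p\ell\}$. Summing over $b$ and then over $a$ gives $\|\kappa(w_0)\|\ge c_0$.

**Near orthogonality.** Let $\Gamma=\mathbb E\,\tilde\kappa(w_0)\tilde\kappa(w_0)^\top$, and fix a row $(a,b)$. The pair $(\theta,r')$ has density

$$f(\theta,r')=\frac1\ell\,\pi\Big(\frac{\theta-a^\top r'}\ell\Big)\prod_{j\ge2}\pi(r_j).$$

Since $\|a\|_\infty\le\ell$, this density and its derivatives in $r'$ up to order $p$ are $O(1/\ell)$. In particular, the entries with $a'=a$ satisfy

$$\sum_{b'}|\Gamma_{(a,b),(a,b')}|\le C\,\mathbb E|\psi(\theta+b)|=O(1/\ell).$$

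For $a'\ne a$, let $R=\|a'-a\|_\infty$, and let $r_j$ be a coordinate at which this maximum is attained. We have

$$\Gamma_{(a,b),(a',b')}=\iint\psi(\theta+b)\,B^{(p)}\big(\theta+(a'-a)^\top r'+b'\big)\,f(\theta,r')\,dr'\,d\theta .$$

Integrating by parts $p$ times in $r_j$ bounds its absolute value by

$$\frac C{\ell R^p}\int_{\mathbb R}\int_{[-1,0]^{p-1}}|\psi(\theta+b)|\,\big|B(\theta+(a'-a)^\top r'+b')\big|\,dr'\,d\theta .$$

The sum of these bounds over $b'$ is $O(\ell^{-1}R^{-p})$. There are $O(R^{p-2})$ indices $a'$ at distance $R$, and $\sum_RR^{-2}<\infty$. So every absolute row sum of $\Gamma$ is $O(1/\ell)$.

As $\Gamma$ is symmetric, $\Gamma\preceq(C/\ell)I$. Since $\|\tilde\kappa(w_0)\|^2\ge c\ell^{p-1}$, part 3 follows. ∎

### C.4 Proof of Theorem 1

**Step 1: Parameters.** Put $\eta=\delta/10$ and $\Lambda=8/c_0$. For an integer $\ell\ge2(d+1)$, take $\epsilon,\kappa,w_0,v$ from Lemma 4, and let $T=p\ell^p$. Lemma 3 gives $\Phi(w_0)\le\ell^{-2p}\le\epsilon$. Set $\lambda=C_1\sqrt{\log\ell}$ and

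$$K=\Big\{z\in\mathbb R^M:\ \|z\|_\infty\le\lambda,\ \max_{w\in\mathcal W}|z^\top\kappa(w)|\le\lambda\Big\}.$$

For large enough $C_1=C_1(d,\eta)\ge1$, we have $\gamma(K)\ge1-\eta$. Indeed, if $\|z\|_\infty\le\lambda$, then $z^\top\kappa$ is $O(\lambda/\epsilon)$-Lipschitz. It then suffices to bound $|z^\top\kappa|$ by $\lambda/2$ on a grid of $\ell^{O(1)}$ points. Each value on the grid, and each coordinate of $z$, is a centered Gaussian of variance at most 1. A union bound gives the claim.

Choose $\ell=\lceil(C_2m\log m)^{1/p}\rceil$. As $C_2\to\infty$, the ratio $m\log\ell/\ell^p$ tends to 0 uniformly in $m\ge2$. So for large $C_2=C_2(d,\eta)$, condition (1) holds with $\beta=C\ell^{-p}$, and also

$$\ell\ge2(d+1),\qquad(1+\Lambda)\epsilon\le\eta/8 .$$

With this choice, $\epsilon\ge c(d,\delta)\,(m\log m)^{-\alpha}$.

**Step 2: The datasets.** For $z\in Z:=\{z:\operatorname{dist}(z,K)\le\Lambda\lambda\}$, define

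$$\Phi_z(w)=\Phi(w)+4\epsilon\,\sigma(t)-\frac\epsilon\lambda\,z^\top\kappa(w).$$

On $Z$, both $\|z\|_\infty$ and $|z^\top\kappa(w)|$ are at most $(1+\Lambda)\lambda$. Hence $\Phi_z=q-2H_z+q(w^\star)$, where $H_z$ meets the hypotheses of Lemma 1 with $V=O(1)$ and $j_0=O(\ell^p)$. The assumption $N\ge Cm\log m$ ensures $A\ge j_0$. We obtain retained sets with

$$L(w;D_r^z)-L(w^\star;D_r^z)=A\,\Phi_z(w),\qquad A=c(d)N .$$

By Lemmas 3 and 4, for every $z\in Z$,

$$\Phi_z(w)=q(w-w^\star)\ \text{ on }\mathcal W_-,\qquad
\Phi_z(w)\ge\frac\eta8\ge\epsilon\ \text{ if }w\notin\mathcal W_-\text{ and }t\le1-\eta. \tag{4}$$

So the inputs and the revealed local loss do not depend on $z$. Each query is a known constant plus a linear function of $z$. The unlearner is therefore an algorithm of the kind covered by Lemma 2. We extend it arbitrarily to answers that no feasible dataset produces.

**Step 3: Two indistinguishable priors.** Define

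$$F(z)=\max_{w\in\mathcal W,\ t\ge1/2}\Big(z^\top\kappa(w)-4\lambda t-\frac\lambda\epsilon\Phi(w)\Big).$$

This function is convex and 1-Lipschitz. On $Z$ it equals $-(\lambda/\epsilon)\min_{t\ge1/2}\Phi_z$. For $z\in K$, we have $F(z)\le\lambda-2\lambda=-\lambda$. Evaluating at $w_0$ gives

$$F(z+\Lambda\lambda v)\ge-\lambda+\Lambda c_0\lambda-4\lambda-\lambda=2\lambda .$$

Let $G=\min\{k,A\epsilon\}$, and apply Lemma 2 with

$$J=\frac{\lambda G}{A\epsilon}\,[1-3\eta,\ 1-2\eta]\subset[0,\lambda].$$

Let $P_0=\gamma(\cdot\mid K)$ and $P_1=Q$. The laws of $w_u$ under $P_0$ and $P_1$ are within total variation distance $5\eta$.

**Step 4: Both priors are feasible.** For $z\in K$, the bound $F(z)\le-\lambda$ and (4) give

$$\Phi_z\ge\epsilon\quad\text{outside }\mathcal W_- . \tag{5}$$

So $w^\star$ uniquely minimizes both the retained and the full loss. The retrained prediction on $e_d$ is 0.

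For $z\in E$, the condition $F(z)\in J$ and (4) give

$$-(1-2\eta)G\le\min_{\mathcal W}A\Phi_z\le-(1-3\eta)G. \tag{6}$$

By (4), every retrained model has $t>1-\eta$. At any point with $t>1-\eta$, the full loss exceeds its value at $w^\star$ by

$$A\Phi_z(w)+kt^2\ge-(1-2\eta)k+(1-\eta)^2k>0 .$$

At all other points $w\ne w^\star$, the excess is positive by (4). So $w^\star$ is again the unique minimizer of the full loss.

**Step 5: Parts 1 and 2.** Let $s=\phi_{w_u}(e_d)\in[0,1]$, and suppose $\mathsf R_{\rm r}\le\eta A\epsilon$. By (5) and Markov's inequality, $P_0(s>0)\le\eta$. Hence $P_1(s=0)\ge1-6\eta$.

When $s=0$, (4) gives $\Phi_z(w_u)\ge0$. Under $P_1$, the retain excess is then at least $(1-3\eta)G$ by (6), and the forget discrepancy is at least $(1-\eta)^2k$. Therefore

$$\mathsf R_{\rm r}\ge(1-9\eta)G,\qquad\mathsf R_{\rm f}\ge(1-8\eta)k .$$

Since $1-9\eta>\eta$, the case $G=A\epsilon$ would contradict $\mathsf R_{\rm r}\le\eta A\epsilon$. So $G=k$. Choosing $c$ with $\Delta^-\le\eta A\epsilon$ proves parts 1 and 2.

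**Step 6: Parts 3 and 4.** The prior $P_0$ gives $\mathsf R_{\rm f}/k\ge\mathbb E_0s^2$. Under $P_1$ the retrained prediction lies in $(1-\eta,1]$, so

$$\mathsf R_{\rm f}/k\ge\mathbb E_1(1-s)^2-2\eta\ge\mathbb E_0(1-s)^2-7\eta .$$

Averaging the two bounds yields

$$\mathsf R_{\rm f}/k\ge\tfrac12-\mathbb E_0[s(1-s)]-4\eta. \tag{7}$$

Part 4 follows from $s(1-s)\le\frac14$.

Decrease $c$ if necessary so that $cN\le\eta^2A/8$. If $\mathsf R_{\rm r}\le cN$, then (4) gives $P_0(0<s\le1-\eta)\le\eta$. Hence $\mathbb E_0[s(1-s)]\le2\eta$, and (7) proves part 3. ∎

## D Upper Bounds

### D.1 Proof of Theorem 2

We use the packing bound of Haussler (1995, Corollary 1): if a family of sets has VC dimension at most $p$ and $\nu$ is a probability measure, then for $0<h\le1$ any subfamily with pairwise distances $\nu(U\triangle U')\ge h$ has at most $(C/h)^p$ members.

**Anchors.** Consider a facet $\{w\in\mathcal W:w_j=s\}$, where $s=\pm1$. The sets $\{x:w^\top x>0\}$, for $w$ in this facet, have VC dimension at most $p$. This is because $p+1$ affine functions on $\mathbb R^p$ cannot realize all $2^{p+1}$ activation patterns.

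Let $\nu$ be the equal mixture of two laws. The first is the empirical law of the retained inputs. The second is the law of $e_i-bse_j$, with $i\ne j$ and $b\in[-1,1]$ uniform. Under the second law, the sets of $w$ and $w'$ are at distance $\|w-w'\|_1/(2p)$.

Take a maximal $h$-separated family in each facet. This gives $O(h^{-p})$ anchors in total. Every $\bar w$ with $\|\bar w\|_\infty=1$ has an anchor $w'$ such that $\|\bar w-w'\|_1\le4ph$ and their activation patterns differ on at most $2hN$ retained inputs.

At each anchor, query the $d$ coordinates of $\sum_iy_ix_i\mathbf 1\{w'^\top x_i>0\}$. With $h=C_3m^{-1/p}$ and $C_3$ large, this takes at most $m/2$ queries. Also read $\lfloor m/2\rfloor$ labels at independent uniform indices. For now, assume $m$ is large enough that $h\le1$.

**Estimating the loss.** Put $f_i(w)=(w^\top x_i)^2-2y_iw^\top x_i$ and

$$\bar L(w)=L(w;D_r)-\|y\|^2=\sum_i\mathbf 1\{w^\top x_i>0\}f_i(w).$$

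For $w\in\mathcal W\setminus\{0\}$, let $w'$ be the anchor of $\bar w=w/\|w\|_\infty$, and write

$$\bar L(w)=\sum_i\mathbf 1\{w'^\top x_i>0\}f_i(w)+\sum_i\big(\mathbf 1\{w^\top x_i>0\}-\mathbf 1\{w'^\top x_i>0\}\big)f_i(w).$$

The first sum is known exactly. The second has at most $2hN$ nonzero terms. For each of them $|w^\top x_i|\le|\bar w^\top x_i|\le4ph$, so $|f_i(w)|\le12ph$.

Estimate the second sum by $N$ times its subsample average, and call the resulting total $\hat L(w)$. A sampled term has magnitude $O(h)$ and variance $O(h^3)$.

Fix a grid $\mathcal G\subset\mathcal W\setminus\{0\}$ of $O(m^{2d})$ points such that every point of $\mathcal W$ is within $\ell_\infty$ distance $m^{-2}/4$ of $\mathcal G$. By Bernstein's inequality and a union bound, with probability at least $1-m^{-2}/2$,

$$\max_{\mathcal G}|\hat L-\bar L|\le CN\Big(\sqrt{\frac{h^3\log m}m}+\frac{h\log m}m\Big)\le\Delta:=C_4Nm^{-\alpha}\log m. \tag{8}$$

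Here we used $\alpha=\frac12+\frac3{2p}\le1+\frac1p\le2$. For the boundedly many $m$ with $h>1$, take $\hat L=0$. Since $|\bar L|\le3N$, the error is still at most $\Delta$ once $C_4$ is large. We also take $C_4$ large enough that $\Delta\ge Nm^{-2}$.

**Choosing the output.** Define

$$\mathcal C=\Big\{w\in\mathcal G:\hat L(w)\le\min_{\mathcal G}\hat L+3\Delta\Big\},\qquad
d_f(w,w')=\sum_{(x,y)\in D_f}\big(\phi_w(x)-\phi_{w'}(x)\big)^2 .$$

If $w,w'$ are independent draws from any distribution $P$ on $\mathcal C$, then

$$\mathbb E\,d_f(w,w')=2\sum_{(x,y)\in D_f}\operatorname{Var}_P\phi_w(x)\le k/2,$$

because predictions lie in $[0,1]$. By the minimax theorem for finite games, some distribution $\mu$ on $\mathcal C$ satisfies $\mathbb E_{w\sim\mu}d_f(w,w')\le k/2$ for all $w'\in\mathcal C$. The unlearner outputs $w_u\sim\mu$.

Suppose the error in (8) is at most $\Delta$, and let $\tilde w$ be a grid point nearest to $w_r$. The function $\bar L$ is $4N$-Lipschitz in $\ell_\infty$, so $\bar L(\tilde w)\le\bar L(w_r)+\Delta$. It follows that $\tilde w\in\mathcal C$, and that every member of $\mathcal C$ has retain excess at most $6\Delta$. Also

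$$\mathbb E_\mu d_f(w_u,w_r)\le\mathbb E_\mu d_f(w_u,\tilde w)+\tfrac12km^{-2}\le\tfrac12k+\tfrac12km^{-2}.$$

The failure event adds at most $2Nm^{-2}$ to the retain risk and $\frac12km^{-2}$ to the forget risk. Hence $\mathsf R_{\rm r}\le8\Delta$ and $\mathsf R_{\rm f}\le(\frac12+m^{-2})k$. ∎

### D.2 Proof of Corollary 1

All the lower bounds are in Theorem 1. For the original model, optimality of $w^\star$ gives, as in Anonymous (2027, Theorem 2),

$$L(w^\star;D_r)-L(w_r;D_r)\le L(w_r;D_f)\le k .$$

Its forget risk is at most $k$, because predictions lie in $[0,1]$. The output $e_d/2$ predicts $\frac12$ on the forget inputs, so its forget risk is at most $k/4$. Its retain risk is at most $4N$, since each sample has loss at most 4. The remaining upper bounds are those of Theorem 2. ∎
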